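# Optimal Error Accumulation for Inexact ADMM Subproblems with a Fixed Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the sum of an $L$-smooth convex function and a convex function can be minimized from $T$ inexact solutions of the two ADMM subproblems. The penalty $\rho$ is fixed, the two function-value tolerances add up to $\Delta$, and the method may process the returned points in any way. Suppose the smooth term has condition number $\kappa$, the tolerance is small, and $T$ exceeds a logarithmic multiple of $\sqrt\kappa$. Then the optimal worst-case error at the best penalty has order $\Delta(1+\sqrt{\kappa/T})$. Over-relaxed ADMM with relaxation in $(0,4]$ incurs at least a constant times $\Delta\kappa/T$ at every penalty. Thus, at the accelerated rate and up to logarithms, ADMM amplifies errors by at least $\kappa^{1/2}$, whereas the optimal factor is $\kappa^{1/4}$. Without strong convexity, for primal and dual solutions of norm at most $R$ and $LR$, $\Delta\le LR^2$ and large $T$, the optimal error at the best penalty has order $LR^2/T^2+(LR^2\Delta^2/T)^{1/3}+\Delta$. The lower bounds that involve $\Delta$ hold for randomized methods. The upper bounds follow from a dissipation inequality.

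**Keywords:** Inexact ADMM; Oracle Lower Bounds; Dissipativity Theory

## 1. Introduction

The alternating direction method of multipliers (ADMM) (Gabay and Mercier, 1976; Boyd et al., 2011) is a standard solver for

$$\min_{x,z}\ f(x)+g(z)\quad\text{s.t.}\quad Ax+Bz=c. \tag{1}$$

Like Nishihara et al. (2015) and Zhou and Pan (2024), we consider smooth $f$, invertible $A$ and injective $B$. Passing to the variables $Ax$ and $c-Bz$ preserves all objective values, including those of the subproblems. We may therefore take the constraint to be $x=z$, with curvature constants measured in the new variables. Over-relaxed ADMM then reads

$$
\begin{aligned}
x_{k+1}&\approx\arg\min_x\ f(x)+\tfrac\rho2\|x-z_k-u_k\|^2,\\
z_{k+1}&\approx\arg\min_z\ g(z)+\tfrac\rho2\|z-\alpha x_{k+1}-(1-\alpha)z_k+u_k\|^2,\\
u_{k+1}&=u_k-\alpha x_{k+1}-(1-\alpha)z_k+z_{k+1}.
\end{aligned}\tag{2}
$$

Zhou and Pan (2024) allow the two minimizations to miss their optimal values by $\epsilon_k$ and $\delta_k$. Their Theorems 7 and 9 give linear and sublinear bounds in which $\sqrt{\epsilon_k}$ and $\sqrt{\delta_k}$ add up over the iterations. This accumulation could come from the analysis, from the update rule (2), or from a lack of information in the inexact solutions.

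To separate these causes, we keep the subproblems, the error criterion and the fixed penalty, and allow everything else to change. Momentum, averaging, restarts and Anderson acceleration are all admissible. We find the optimal worst-case error in this model up to absolute constants. Polynomial amplification of the errors turns out to be unavoidable at the accelerated rate, but (2) amplifies them by at least the square of the necessary factor.

### 1.1. Related Work

Convergence of ADMM under summable errors goes back to Eckstein and Bertsekas (1992). Schmidt et al. (2011) study function-value errors in proximal gradient methods. Their accelerated $O(1/k^2)$ bound asks for tolerances that decay slightly faster than $k^{-4}$. Rasch and Chambolle (2020) treat primal-dual methods, and Barré et al. (2023) give tight analyses of particular inexact proximal methods. Relative-error versions of ADMM (Alves et al., 2020) use a subgradient at the returned point, which our error criterion does not supply. Recently, Liu and Hu (2026) obtained sharp coefficients for additive errors in Douglas–Rachford splitting, and Chen et al. (2026) proved lower bounds for the KKT residual of exact ADMM. These results concern specified algorithms.

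Two lines of work concern all algorithms, and are the closest to ours.

- Arjevani and Shamir (2015) and Woodworth and Srebro (2016) prove lower bounds with *exact* local or proximal computations. We use their construction for the terms that do not involve the tolerance.
- Devolder et al. (2014) show that fast *gradient* methods must accumulate oracle errors, by viewing a nonsmooth problem as an inexactly observed smooth one. Under strong convexity their fast method has amplification $\sqrt\kappa$ (Devolder et al., 2013).

We know of no earlier matching upper and lower bounds for inexact proximal subproblems.

Our proofs borrow several devices. The main hard instance uses the simplex from lower bounds for linear minimization oracles (Jaggi, 2013; Lan, 2013), with random signs as in Braun et al. (2017). The linear part of our algorithm is the method of Chambolle and Pock (2011). We combine it with extrapolated subgradients, a device related to the gradient extrapolation of Lan and Zhou (2018). The analysis uses one-step-memory inequalities of the kind found in Lessard et al. (2016) and Hu and Lessard (2017). Our stages double in length, as in Hazan and Kale (2014).

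### 1.2. Organization and Contributions of This Paper

Section 2 defines the model. Below, $m$ is the strong convexity constant of $f$, $\kappa=L/m$, $\Delta$ is the total tolerance, and the primal and dual solutions have norms at most $R$ and $LR$.

- Section 3 proves a lower bound for every fixed-penalty method, and a second one for ADMM itself.
- Section 4 gives a matching method for strongly convex $f$. For $m\le\rho\le L$, $\kappa\Delta\le mR^2$ and $T$ at least a large constant times $\sqrt\kappa\ln(LR^2/\Delta)$, the optimal error has order $\Delta(\rho/m+L/(\rho T))$.
- Section 5 treats generally convex $f$. With the best fixed penalty, accuracy $O(LR^2/T^2)$ is attainable as $T\to\infty$ if and only if $\Delta=O(LR^2T^{-5/2})$.

All proofs are in the appendices. They do not use the results of Zhou and Pan (2024).

## 2. Preliminaries and Notation

Norms are Euclidean. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants, and $C_0$ is a sufficiently large absolute constant. Throughout, $L,R>0$ and $0\le m\le L/2$.

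**Assumption 1.** *The function $f:\mathbb R^p\to\mathbb R$ is $L$-smooth and $m$-strongly convex, where $m=0$ means convex. The function $g:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. The sum $F=f+g$ has a minimizer $x_\star$ with $\|x_\star\|\le R$ and $\|\nabla f(x_\star)\|\le LR$.*

Put $F_\star=F(x_\star)$ and $\lambda_\star=\nabla f(x_\star)$. We measure error by the Lagrangian gap

$$G(x,z)=f(x)+g(z)-F_\star-\langle\lambda_\star,x-z\rangle,$$

which is the quantity bounded in Theorem 9 of Zhou and Pan (2024). It is the sum of the Bregman distances of $f$ and $g$ from $x_\star$. Hence

$$G(x,z)\ge\tfrac m2\|x-x_\star\|^2,\qquad G(z,z)=F(z)-F_\star .$$

Fix $\rho>0$ and tolerances $\epsilon,\delta\ge0$ with $\Delta=\epsilon+\delta>0$. In one **call**, a method chooses a center $v$ and one of the subproblems

$$\min_x\ f(x)+\tfrac\rho2\|x-v\|^2,\qquad \min_z\ g(z)+\tfrac\rho2\|z-v\|^2 .$$

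It receives a point that is $\epsilon$-suboptimal for the first subproblem, or $\delta$-suboptimal for the second. The method knows all numerical parameters, but learns about $f$ and $g$ only through these points. After at most $T$ calls it outputs any pair $(x_{\rm out},z_{\rm out})$. The **optimal error** is

$$\mathcal E_T(\rho)=\inf_{\text{deterministic methods}}\ \sup\ G(x_{\rm out},z_{\rm out}).$$

The supremum runs over all dimensions, all problems satisfying Assumption 1, and all admissible answers.

## 3. Lower Bounds for Inexact Subproblems

There are two obstructions. With a large penalty, the solver can ignore a linear term in the objective. With a small penalty, it can answer a projection onto a simplex with a single vertex.

**Theorem 1.** *Let $\rho>0$, $T\ge1$, and $\mu\in[m,L/2]$ with $\mu>0$. For every method, deterministic or randomized, there are a problem of dimension at most $8T$ satisfying Assumption 1 and admissible solvers such that*

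$$\mathbb E\,G(x_{\rm out},z_{\rm out})\ \ge\ \frac1{512}\min\left\{\mu R^2,\ \Delta\Big(1+\frac\rho\mu+\frac{L}{(\rho+m)T}\Big)\right\}. \tag{3}$$

*If $\mu=m$, the same lower bound holds for $\frac m2\mathbb E\|x_{\rm out}-x_\star\|^2$.*

**Remark 2.** In the proof only the block with the larger tolerance is unknown. The other function may be revealed in full. Thus (3) also holds when the blocks have different fixed penalties, with $\rho$ the penalty of the less accurate block. If $\delta\ge\epsilon$, then $f$ is a known quadratic, so exact gradients of $f$ do not help.

We also need the known obstruction for exact solves (Arjevani and Shamir, 2015; Woodworth and Srebro, 2016). We include a proof for our normalization.

**Lemma 3.** *For $\mu$ as in Theorem 1, $\mathcal E_T(\rho)\ge\frac\mu4R^2\exp(-4T\sqrt{\mu/L})$, even if all answers are exact.*

ADMM faces a further constraint, because its penalty also sets the step size of its multiplier.

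**Proposition 4.** *Run $T$ iterations of (2) from $z_0=u_0=0$, with any $\rho>0$ and any relaxation parameters in $(0,4]$. Compute the output from the iterates, with $x_{\rm out}$ a convex combination of $x_1,\dots,x_T$ or of $z_1,\dots,z_T$. The worst-case gap under Assumption 1 is at least an absolute constant times*

$$\min\{mR^2,\ \Delta\kappa/T\}\quad\text{if }m>0,\qquad \min\{LR^2,\ R\sqrt{L\Delta/T}\}\quad\text{if }m=0.$$

## 4. Dissipativity for an Optimal Method with Strongly Convex Objectives

To match Theorem 1, we separate the penalty $\rho$ seen by the solvers from a parameter $\sigma$ that governs the outer dynamics. Lemmas 5–7 also hold for $m=0$.

### 4.1. The Method as a Dynamical System

For $w=(x,z)$, write $\Phi(w)=f(x)+g(z)$ and $Kw=x-z$. Set $w_\star=(x_\star,x_\star)$ and $\gamma_\star=K^\top\lambda_\star\in\partial\Phi(w_\star)$. With $\Phi^*$ the convex conjugate, the dual counterpart of $G$ is

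$$D(\gamma)=\Phi^*(\gamma)-\Phi^*(\gamma_\star)-\langle w_\star,\gamma-\gamma_\star\rangle\ \ge0 .$$

A **round** at $v\in\mathbb R^{2p}$ makes one call for each block. It returns a $\Delta$-suboptimal solution of $\min_w\Phi(w)+\frac\rho2\|w-v\|^2$. The following description of its error is essentially Lemma 2 of Schmidt et al. (2011).

**Lemma 5.** *Let a round at $v$ return $w$, and let $\hat w$ be the exact solution. Put $\gamma=\rho(v-w)$ and $\hat\gamma=\rho(v-\hat w)$. Then*

$$\|\hat\gamma-\gamma\|^2\le2\rho\Delta,\qquad G(w)+D(\hat\gamma)\le\langle\hat\gamma-\gamma_\star,w-w_\star\rangle+\Delta .$$

The method observes $\gamma$ but not $\hat\gamma$. Accordingly, we call a pair $(z,\gamma)\in\mathbb R^p\times\mathbb R^{2p}$ **$E$-accurate** if some $\hat\gamma$ satisfies

$$\|\hat\gamma-\gamma\|^2\le2\rho\Delta,\qquad F(z)-F_\star+D(\hat\gamma)\le E .$$

---

**Algorithm 1** (one stage)

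**Input:** a pair $(z_0,\gamma_0)$, an anchor $a\in\mathbb R^p$, and $\sigma,\mu>0$.

Set $N=\lceil432L/\sigma\rceil$, $\;h=\max\{\frac{\sigma+\mu}\rho-1,0\}$ and $h'=\max\{\frac\rho{\sigma+\mu}-1,0\}$.

Set $w_0=(z_0,z_0)$ and $y_0=(a,a)$. Let $\lambda_0$ be the first block of $\gamma_0$.

**For** $k=1,\dots,N$:

1. Set $b_k=K^\top(\lambda_{k-1}-\frac\sigma4Ky_{k-1})+\sigma y_{k-1}+\mu y_0$.
2. Set $v_k=\big(b_k+h\gamma_{k-1}+(\sigma+\mu)h'w_{k-1}\big)/\big((1+h)\rho\big)$.
3. Obtain $w_k$ from a round at $v_k$, and set $\gamma_k=\rho(v_k-w_k)$.
4. Set $y_k=w_k+h'(w_k-w_{k-1})$ and $\lambda_k=\lambda_{k-1}-\frac\sigma4Ky_k$.

**Output:** $(\bar z,\bar\gamma)$, where $\bar w=(\bar x,\bar z)=\frac{1}{N+h'}\big(\sum_{k=1}^Nw_k+h'w_N\big)$ and $\bar\gamma=\frac1N\sum_{k=1}^N\gamma_k$.

---

Let $Q=I-\frac14K^\top K$, so that $\frac12I\preceq Q\preceq I$. We have $hh'=0$ and $(1+h)\rho=(1+h')(\sigma+\mu)$. Steps 2–4 therefore give $\gamma_k+h(\gamma_k-\gamma_{k-1})=b_k-(\sigma+\mu)y_k$. Equivalently, whatever the solvers return,

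$$\gamma_k+h(\gamma_k-\gamma_{k-1})=K^\top\lambda_k-\sigma Q(y_k-y_{k-1})-\mu(y_k-y_0). \tag{4}$$

### 4.2. Convergence Analysis via Dissipativity Theory

Suppose the input is $E$-accurate, with witness $\hat\gamma_0$. For $k\ge1$ take $\hat\gamma_k$ from Lemma 5. Put $\tau_k=\hat\gamma_k-\gamma_k$ and $d=\|a-x_\star\|$. We use the storage function

$$V_k=hD(\hat\gamma_k)+h'G(w_k)+\frac2\sigma\|\lambda_k-\lambda_\star\|^2+\frac\sigma2\|y_k-w_\star\|_Q^2 ,$$

where $\|y\|_Q^2=\langle y,Qy\rangle$.

**Lemma 6.** *Under Assumption 1, $V_k-V_{k-1}+G(w_k)+D(\hat\gamma_k)\le S_k$ for $1\le k\le N$, with supply rate*

$$
\begin{aligned}
S_k={}&\langle\tau_k+h(\tau_k-\tau_{k-1}),\,y_k-w_\star\rangle-\frac\sigma4\|y_k-y_{k-1}\|^2\\
&-\frac\mu2\|y_k-w_\star\|^2+\mu d^2+(1+h+h')\Delta .
\end{aligned}
$$

The large coefficient $h$ enters the inner product only through a difference of errors. After summation by parts, that term meets the increments $y_k-y_{k-1}$, which are dissipated at the rate $\sigma$. This yields the following bound.

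**Lemma 7.** *Suppose Assumption 1 holds, $0<\mu\le\rho\le L$ and $0<\sigma\le\sqrt{L\rho}$. If the input of Algorithm 1 is $E$-accurate, then its output is $E^+$-accurate, where*

$$E^+=\frac E{16}+\Big(\frac{\sigma^2}{96L}+3\mu\Big)d^2+\Delta\Big(\frac{7\rho}\mu+\frac{15\sigma}\rho\Big). \tag{5}$$

The full method starts with one round at $v=0$, which gives $w=(x,z)$ and the pair $(z,-\rho w)$. It then runs stages indexed by $j=J,J-1,\dots,0$. Each stage takes the previous output as its input and uses

$$\sigma_j=\min\{\bar\sigma,\,2^js\},\qquad s=3464L/T. \tag{6}$$

The method returns $(\bar z,\bar z)$ from the last stage. For $m>0$, each stage is anchored at its own input, $a=z_0$, and we take

$$\mu=m/192,\qquad\bar\sigma=\sqrt{mL},\qquad J=\lceil\ln(LR^2/\Delta)\rceil .$$

**Theorem 8.** *Let $m>0$, $\kappa=L/m\ge2$, $\kappa\Delta\le mR^2$ and $T\ge C_0\sqrt\kappa\ln(LR^2/\Delta)$. For every $\rho\in[m,L]$,*

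$$\mathcal E_T(\rho)\asymp\Delta\Big(\frac\rho m+\frac L{\rho T}\Big), \tag{7}$$

*and the method above attains this order. Moreover,*

$$\inf_{\rho>0}\mathcal E_T(\rho)\asymp\Delta\Big(1+\sqrt{\frac\kappa T}\Big), \tag{8}$$

*and this order is attained at $\rho=\max\{m,\sqrt{mL/T}\}$.*

The upper bounds hold for the objective error at a feasible point. The lower bounds hold already for $\frac m2\|x_{\rm out}-x_\star\|^2$, and for randomized methods.

**Remark 9.** When $T$ is of order $\sqrt\kappa$ up to logarithms, the optimal amplification is $\kappa^{1/4}$ and the optimal penalty is $m^{3/4}L^{1/4}$, again up to logarithms. The usual penalty $\sqrt{mL}$ forces amplification of order $\sqrt\kappa$ on every method. By Proposition 4, ADMM cannot avoid this loss by retuning. No sharper analysis of (2) can therefore reach (8) when $T\ll\kappa$.

## 5. Dissipativity for an Optimal Method with Generally Convex Objectives

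For $m=0$ we keep the schedule (6), anchor every stage at $a=0$, and take

$$\mu=\sqrt{\rho\Delta}/R,\qquad\bar\sigma=\sqrt{L\rho},\qquad J=\lceil\ln(LT/\rho)\rceil .$$

**Theorem 10.** *Let $m=0$ and $\Delta\le LR^2$. If $\Delta/R^2\le\rho\le L$ and $T\ge C_0\sqrt{L/\rho}\,\ln(2L/\rho)$, then*

$$\mathcal E_T(\rho)\asymp\frac{LR^2}{T^2}+R\sqrt{\rho\Delta}+\frac{L\Delta}{\rho T}, \tag{9}$$

*and the method above attains this order. For all $T$ larger than an absolute constant,*

$$\inf_{\rho>0}\mathcal E_T(\rho)\asymp\frac{LR^2}{T^2}+\Big(\frac{LR^2\Delta^2}T\Big)^{1/3}+\Delta . \tag{10}$$

By (10), the exact-solve rate $LR^2/T^2$ survives precisely when $\Delta=O(LR^2T^{-5/2})$. By Proposition 4, ADMM cannot have that rate unless $\Delta=O(LR^2T^{-3})$.

Theorem 10 also settles polynomially decreasing tolerances.

**Corollary 11.** *Let $m=0$ and $L=R=1$, and let the $k$-th call have tolerance $k^{-c}$, where $c>0$. As $T\to\infty$, the optimal error is $\Theta(T^{-\min\{2,\,c/2\}})$ for each fixed $\rho\in(0,1]$. If the penalty may be chosen in advance as a function of $T$, it is $\Theta(T^{-\min\{2,\,(1+2c)/3,\,c\}})$. The constants may depend on $c$, and in the first case on $\rho$.*

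Table 1 lists the three schedules tested by Zhou and Pan (2024).

**Table 1:** Order of the gap for tolerances $k^{-c}$.

| | $c=1$ | $c=2$ | $c=3$ |
|---|---|---|---|
| Their Theorem 9 for ADMM, $\rho$ independent of $T$ | $1$ | $T^{-1}\ln^2T$ | $T^{-1}$ |
| Optimal method, $\rho$ independent of $T$ | $T^{-1/2}$ | $T^{-1}$ | $T^{-3/2}$ |
| Optimal method, best $\rho$ | $T^{-1}$ | $T^{-5/3}$ | $T^{-2}$ |

## 6. Conclusion

Within the ranges of Theorems 8 and 10, we have determined the accuracy that can be extracted from inexact ADMM subproblems with a fixed penalty. Part of the error accumulation of ADMM is due to its update rule and can be removed. The rest is forced by the subproblems. Our constants are not optimized, and we make no claim about practical performance. We also make no claim about methods that change the penalty during a run or receive certificates from the inner solver.

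## Appendix A. Proofs for Section 3

### A.1. Proof of Theorem 1

We give two distributions over problems. A lower bound on the average error over a distribution holds for at least one of its members. The larger of the two tolerances is at least $\Delta/2$. The block with the smaller tolerance is always solved exactly.

**A hidden linear term.** Let $p=1$ and $\beta^2=\min\{(\rho+\mu)\Delta,\ \mu^2R^2\}$. Start with $f(x)=g(x)=\frac\mu2x^2$. Add $-\xi\beta x$ to the function with the larger tolerance (to $g$ in a tie), where $\xi$ is a uniform random sign. Then $x_\star=\xi\beta/(2\mu)$ and $|f'(x_\star)|=\beta/2$, so Assumption 1 holds.

Answer every call with $\rho v/(\rho+\mu)$. For the perturbed function, this point has suboptimality $\beta^2/(2(\rho+\mu))\le\Delta/2$. The answers do not depend on $\xi$. Hence, for any number of calls,

$$\mathbb E\,G\ge\frac\mu2\mathbb E|x_{\rm out}-x_\star|^2\ge\frac{\beta^2}{8\mu}=\frac18\min\Big\{\mu R^2,\ \Delta\Big(1+\frac\rho\mu\Big)\Big\}. \tag{11}$$

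**A hidden simplex.** Put

$$n=4T,\qquad\theta=\sqrt{\mu/L},\qquad \beta^2=\min\Big\{\frac\Delta{\rho+m},\ \frac{n\mu R^2}L\Big\}.$$

Draw $\xi$ uniformly from $\{\pm1\}^n$. Let $\mathcal S\subset\mathbb R^n$ be the convex hull of the points $\beta\xi_ie_i$, where the $e_i$ are the coordinate vectors. Its point of least norm is $c_\star=\beta\xi/n$. Write $x=(x',x'')\in\mathbb R^n\times\mathbb R^n$, and let $\mathbb I$ denote the $\{0,\infty\}$-valued indicator.

If $\delta\ge\epsilon$, take

$$f(x)=\tfrac\mu2\|x'\|^2+\tfrac L2\|x''\|^2,\qquad g(x)=\mathbb I\{x''+\theta x'\in\mathcal S\}.$$

If $\epsilon>\delta$, take

$$f(x)=\tfrac\mu2\|x'\|^2+\tfrac m2\|x''\|^2+\tfrac L4\min_{c\in\mathcal S}\|x''-c\|^2,\qquad g(x)=\mathbb I\{x''=\theta x'\}.$$

In both cases $f$ is $m$-strongly convex and $L$-smooth.

*The solution.* Each problem is a joint minimization over $x$ and $c\in\mathcal S$, with $c=x''+\theta x'$ in the first case. For fixed $c$, the minimizer is $t(c/\theta,c)$ and the minimum is a positive multiple of $\|c\|^2$. Here $t=1/2$ in the first case and $t=L/(3L+2m)$ in the second. Therefore

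$$x_\star=t(c_\star/\theta,\ c_\star),\qquad \tfrac14\le t\le\tfrac12,\qquad\|x_\star\|^2\le\frac{L\beta^2}{\mu n}\le R^2 .$$

In the first case $\nabla f(x_\star)=(\mu x_\star',Lx_\star'')$. In the second, orthogonality to the constraint subspace gives $\nabla f(x_\star)=(\mu x_\star',-Lx_\star'')$. Thus Assumption 1 holds.

*The solver.* Consider a call at $v=(v',v'')$ to the block that contains $\mathcal S$. Minimizing over $x$ for fixed $c$ leaves $\frac{\tilde\rho}2\|c-q\|^2$ plus a term independent of $c$. In the two cases, respectively,

$$\tilde\rho=\frac\rho{1+\theta^2},\quad q=v''+\theta v';\qquad\qquad\tilde\rho=\Big(\frac2L+\frac1{\rho+m}\Big)^{-1},\quad q=\frac{\rho v''}{\rho+m}.$$

In both, $\tilde\rho\le\rho+m$. The solver picks a vertex $c$ of $\mathcal S$ that maximizes $\langle q,c\rangle$, and returns the minimizing $x$ for this $c$. That point depends only on $v$ and $c$. For every $\tilde c\in\mathcal S$ we have $\|c-q\|^2-\|\tilde c-q\|^2\le\beta^2$. The suboptimality is therefore at most $(\rho+m)\beta^2/2\le\Delta/2$.

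To find the vertex, the solver scans the indices in order of nonincreasing $|q_i|$, breaking ties by index. It stops at the first $i$ with $\xi_i=\operatorname{sign}q_i$, where $\operatorname{sign}0=1$. If there is no such index, it takes the last one. In either event the chosen index maximizes $\xi_iq_i$.

*The information revealed.* Condition on the method's random seed and on the signs read so far. The unread signs remain independent and uniform. Each newly read sign therefore ends the scan with probability at least $1/2$, so a call reads at most two new signs in expectation. After $T$ calls, the expected number of unread signs is at least $n-2T=n/2$.

The $i$-th coordinate of $x_\star'$ is $t\beta\xi_i/(\theta n)$. Each unread sign contributes at least $t^2\beta^2/(\theta n)^2$ to the conditional expectation of $\|x_{\rm out}'-x_\star'\|^2$. Consequently

$$\mathbb E\,G\ge\frac\mu2\mathbb E\|x_{\rm out}'-x_\star'\|^2\ge\frac{L\beta^2}{64n}\ge\frac1{256}\min\Big\{\mu R^2,\ \frac{L\Delta}{(\rho+m)T}\Big\}. \tag{12}$$

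The larger of (11) and (12) is at least the right side of (3). Both bounds pass through the squared distance, which proves the last assertion. ∎

### A.2. Proof of Lemma 3

Let $n=2T$ and $p=3T+1$. Define $q\in(0,1)$ by $q+q^{-1}=2+4\mu/L$. Since $2\cosh t\ge2+t^2$, we have $q\ge e^{-2\sqrt{\mu/L}}$. For orthonormal vectors $e_1,\dots,e_n$ to be chosen, write $x_i=\langle e_i,x\rangle$ and set

$$\ell_0=(x_1-\beta)^2,\qquad\ell_i=(x_i-x_{i+1})^2\quad(1\le i<n),\qquad\ell_n=(1-q)x_n^2 .$$

Take $f=\frac\mu2\|x\|^2+\frac L8\sum_{i\text{ even}}\ell_i$ and $g=\frac L8\sum_{i\text{ odd}}\ell_i$. The stationarity equations give $x_\star=\beta\sum_iq^ie_i$. Choose $\beta$ so that $\|x_\star\|=R$. The function $f$ is $L$-smooth and $\|\nabla f(x_\star)\|=\|\nabla g(x_\star)\|\le LR$, so Assumption 1 holds.

Within each function, the terms $\ell_i$ involve disjoint coordinates. Hence, if the $k$-th center is orthogonal to $e_k,\dots,e_n$, the exact answer depends only on that center and on $e_1,\dots,e_k$.

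Choose $e_k$ after the $k$-th center is announced, orthogonal to all centers so far and to $e_1,\dots,e_{k-1}$. At the end, choose $e_{T+1},\dots,e_n$ orthogonal to all these vectors and to $x_{\rm out}$. All answers are exact for the resulting problem, and

$$G\ge\frac\mu2\|x_{\rm out}-x_\star\|^2\ge\frac\mu2R^2\frac{q^{2T}}{1+q^{2T}}\ge\frac\mu4R^2e^{-4T\sqrt{\mu/L}}.\qquad∎$$

### A.3. Proof of Proposition 4

Fix $\mu$ as in Theorem 1. If $\rho\ge L/(34T)$, then (11) gives a worst-case gap of at least

$$\tfrac1{272}\min\{\mu R^2,\ \Delta L/(\mu T)\}. \tag{13}$$

If $\rho<L/(34T)$, take $f(x)=\frac L2(x-R)^2$ and $g(z)=\frac L2(z+R)^2$ with exact solves. Then $x_\star=0$ and Assumption 1 holds. At a center with $|v|\le16RT$, the answer lies within $17RT\rho/L\le R/2$ of $R$ for $f$, and of $-R$ for $g$.

Suppose $k<T$, $|z_k|\le2R$ and $|u_k|\le16Rk$. The first center in (2) has modulus at most $16RT$, so $|x_{k+1}-R|\le R/2$. Then $|\alpha x_{k+1}+(1-\alpha)z_k|\le14R$, so the second center also has modulus at most $16RT$. It follows that $|z_{k+1}+R|\le R/2$ and $|u_{k+1}|\le16R(k+1)$.

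By induction, $x_k\ge R/2$ and $z_k\le-R/2$ for $1\le k\le T$. Hence $|x_{\rm out}|\ge R/2$ and $G\ge LR^2/8$, which exceeds (13).

Finally, take $\mu=m$ if $m>0$, and $\mu=\min\{L/2,\sqrt{L\Delta/T}/R\}$ if $m=0$. ∎

## Appendix B. Proofs for Sections 4 and 5

We first record three facts. Expanding the definitions and applying the Fenchel–Young inequality gives

$$G(w)+D(\gamma)-\langle\gamma-\gamma_\star,w-w_\star\rangle=\Phi(w)+\Phi^*(\gamma)-\langle\gamma,w\rangle\ge0. \tag{14}$$

Since $f^*$ is $(1/L)$-strongly convex, the first block $\gamma^{(1)}$ of $\gamma$ satisfies

$$\|\gamma^{(1)}-\lambda_\star\|^2\le2L\,D(\gamma). \tag{15}$$

The function $\phi(x)=f(x)-f(x_\star)-\langle\lambda_\star,x-x_\star\rangle$ is nonnegative and $L$-smooth, so $\|\nabla\phi\|^2\le2L\phi$. Smoothness and Young's inequality give $\phi(z)\le2\phi(x)+L\|x-z\|^2$. Adding the Bregman distance of $g$ yields

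$$F(z)-F_\star\le2G(x,z)+L\|x-z\|^2. \tag{16}$$

### B.1. Proof of Lemma 5

Since $\hat\gamma\in\partial\Phi(\hat w)$, we have $\Phi^*(\hat\gamma)=\langle\hat\gamma,\hat w\rangle-\Phi(\hat w)$. The suboptimality of $w$ therefore equals

$$\big[\Phi(w)+\Phi^*(\hat\gamma)-\langle\hat\gamma,w\rangle\big]+\frac1{2\rho}\|\hat\gamma-\gamma\|^2 .$$

Both terms are nonnegative, so each is at most $\Delta$. Now apply (14). ∎

### B.2. Proof of Lemma 6

Write $G_k=G(w_k)$, $D_k=D(\hat\gamma_k)$ and $P_{ij}=\langle\hat\gamma_i-\gamma_\star,w_j-w_\star\rangle$. Define

$$I_k=\langle\hat\gamma_k+h(\hat\gamma_k-\hat\gamma_{k-1})-\gamma_\star,\ y_k-w_\star\rangle .$$

Because $hh'=0$,

$$I_k=(1+h+h')P_{kk}-hP_{k-1,k}-h'P_{k,k-1}.$$

Lemma 5 gives $P_{kk}\ge G_k+D_k-\Delta$, and (14) gives $P_{ij}\le D_i+G_j$. Thus

$$I_k\ge G_k+D_k+h(D_k-D_{k-1})+h'(G_k-G_{k-1})-(1+h+h')\Delta. \tag{17}$$

For an upper bound, put $\tilde y_k=y_k-w_\star$ and $\tilde\lambda_k=\lambda_k-\lambda_\star$. By (4) and $Kw_\star=0$, the quantity $I_k-\langle\tau_k+h(\tau_k-\tau_{k-1}),\tilde y_k\rangle$ is the sum of the three left sides below:

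$$
\begin{aligned}
\langle\tilde\lambda_k,Ky_k\rangle&=\tfrac4\sigma\langle\tilde\lambda_k,\tilde\lambda_{k-1}-\tilde\lambda_k\rangle\le\tfrac2\sigma\big(\|\tilde\lambda_{k-1}\|^2-\|\tilde\lambda_k\|^2\big),\\
-\sigma\langle Q(y_k-y_{k-1}),\tilde y_k\rangle&\le\tfrac\sigma2\big(\|\tilde y_{k-1}\|_Q^2-\|\tilde y_k\|_Q^2\big)-\tfrac\sigma4\|y_k-y_{k-1}\|^2,\\
-\mu\langle y_k-y_0,\tilde y_k\rangle&\le\mu d^2-\tfrac\mu2\|\tilde y_k\|^2 .
\end{aligned}
$$

The second line uses $Q\succeq\frac12I$, and the third uses $\|\tilde y_0\|^2=2d^2$. Combining these bounds with (17) proves the lemma. ∎

### B.3. Proof of Lemma 7

The hypotheses imply

$$h\le\frac\sigma\rho\le\frac L\sigma,\qquad h'\le\frac\rho\sigma\le\frac L\sigma,\qquad1+h'\le\frac\rho\mu,\qquad N\ge432 .$$

*The supply.* Summation by parts gives

$$\sum_{k=1}^N\langle\tau_k-\tau_{k-1},\tilde y_k\rangle=\langle\tau_N,\tilde y_N\rangle-\langle\tau_0,\tilde y_0\rangle-\sum_{k=1}^N\langle\tau_{k-1},y_k-y_{k-1}\rangle .$$

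We have $\|\tau_k\|^2\le2\rho\Delta$ for $0\le k\le N$. For any vector $r$, Young's inequality therefore gives

$$\langle\tau_k,r\rangle\le\frac\mu2\|r\|^2+\frac{\rho\Delta}\mu,\qquad h|\langle\tau_k,r\rangle|\le\frac\sigma4\|r\|^2+\frac{2\sigma\Delta}\rho .$$

Use the first bound $N$ times and the second $N+2\le2N$ times. Together with $1+h+h'\le\rho/\mu+\sigma/\rho$, this yields

$$\sum_{k=1}^NS_k\le\frac\sigma4\|\tilde y_N\|^2+\Big(\frac\sigma2+N\mu\Big)d^2+N\Delta\Big(\frac{2\rho}\mu+\frac{5\sigma}\rho\Big).$$

Now sum Lemma 6. The last term of $V_N$ absorbs $\frac\sigma4\|\tilde y_N\|^2$, so

$$\sum_{k=1}^N(G_k+D_k)+h'G_N+\frac2\sigma\|\tilde\lambda_N\|^2\le W, \tag{18}$$

where

$$W=V_0+\Big(\frac\sigma2+N\mu\Big)d^2+N\Delta\Big(\frac{2\rho}\mu+\frac{5\sigma}\rho\Big).$$

*The output.* Take $\hat\gamma=\frac1N\sum_{k=1}^N\hat\gamma_k$ as the witness for $\bar\gamma$. By convexity and (18),

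$$\|\hat\gamma-\bar\gamma\|^2\le2\rho\Delta,\qquad G(\bar w)+D(\hat\gamma)\le W/N .$$

Since $Kw_0=0$,

$$(N+h')K\bar w=\sum_{k=1}^NKy_k=\frac4\sigma(\lambda_0-\lambda_N).$$

Both $\|\tilde\lambda_0\|^2$ and $\|\tilde\lambda_N\|^2$ are at most $\sigma W/2$. Hence $L\|K\bar w\|^2\le32LW/(\sigma N^2)\le W/N$. By (16), the output is $(3W/N)$-accurate.

*The initial storage.* By (15), $\|\tilde\lambda_0\|^2\le4LE+4\rho\Delta\le4L(E+\Delta)$. Also $hD_0+h'G_0\le LE/\sigma$. Thus $V_0\le9L(E+\Delta)/\sigma+\sigma d^2$. Since $N\ge432L/\sigma$,

$$\frac{3W}N\le\frac{E+\Delta}{16}+\Big(\frac{\sigma^2}{96L}+3\mu\Big)d^2+\Delta\Big(\frac{6\rho}\mu+\frac{15\sigma}\rho\Big)\le E^+ .\qquad∎$$

### B.4. Initialization and Number of Calls

In both (7) and (9) we have $\Delta\le\rho R^2$ and $\rho\le L$.

An exact round at $v_\star=w_\star+\gamma_\star/\rho$ returns $w_\star$, and $\|v_\star\|\le2\sqrt2LR/\rho$. The proximal map and the identity minus the proximal map are both nonexpansive. The initial round at $0$ therefore satisfies

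$$\|\hat\gamma-\gamma_\star\|\le2\sqrt2LR,\qquad\|w-w_\star\|\le\|v_\star\|+\sqrt{2\Delta/\rho}\le3\sqrt2LR/\rho .$$

Lemma 5 gives $G(w)+D(\hat\gamma)\le13L^2R^2/\rho$. Also $L\|Kw\|^2\le36L^3R^2/\rho^2$. By (16), the initial pair is $E_{\rm in}$-accurate with

$$E_{\rm in}=64(L/\rho)^2LR^2 .$$

Stage $j$ uses at most $433L/\sigma_j$ rounds. By (6), the total number of calls is at most

$$2+866\Big(\frac{(J+1)L}{\bar\sigma}+\frac{2L}s\Big)\le868(J+1)\frac L{\bar\sigma}+\frac T2 .$$

This is at most $T$ provided that

$$T\ge1736(J+1)L/\bar\sigma. \tag{19}$$

### B.5. Proof of Theorem 8

*Upper bounds.* We have $LR^2/\Delta\ge\kappa^2\ge4$, so the hypothesis on $T$ implies (19). The parameters satisfy the hypotheses of Lemma 7.

If a stage has an $E$-accurate input, then $d^2\le2E/m$. With $\mu=m/192$ and $\sigma_j^2\le mL$, the middle term of (5) is at most $5E/96$. Hence

$$E^+\le\frac E8+\frac{1344\Delta\rho}m+\frac{15\cdot2^js\Delta}\rho .$$

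Moreover, $E_{\rm in}\le64\Delta(LR^2/\Delta)^2\le64\cdot8^J\Delta$. The final objective error is therefore at most

$$8\Delta+\sum_{j=0}^J8^{-j}\Big(\frac{1344\Delta\rho}m+\frac{15\cdot2^js\Delta}\rho\Big)\lesssim\Delta\Big(\frac\rho m+\frac L{\rho T}\Big).$$

Substituting $\rho=\max\{m,\sqrt{mL/T}\}\in[m,L]$ gives the upper bound in (8).

*Lower bounds.* Apply Theorem 1 with $\mu=m$. The right sides of (7) and (8) are at most $2\kappa\Delta\le2mR^2$, so the cap $mR^2$ in (3) costs only a constant factor. For (7), use $\rho+m\le2\rho$. For (8), note that every $\rho>0$ satisfies

$$\frac{\rho+m}m+\frac L{(\rho+m)T}\ge\max\Big\{1,\ 2\sqrt{\frac\kappa T}\Big\}.\qquad∎$$

### B.6. Proof of Theorem 10

*Upper bound in (9).* Put $t=T\sqrt{\rho/L}$. Then $J+1\le2+\frac32\ln(L/\rho)+\ln t$. Since $t\ge C_0\ln(2L/\rho)$ with $C_0$ large, this is at most $t/1736$, which is (19).

We have $\mu\le\rho$ and $d\le R$, so Lemma 7 gives

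$$E^+\le\frac E8+\frac{4^js^2R^2}{96L}+10R\sqrt{\rho\Delta}+\frac{15\cdot2^js\Delta}\rho .$$

The initial error contributes at most $8^{-J-1}E_{\rm in}\le8LR^2/T^2$. The other terms have weights $8^{-j}$ and form convergent geometric series. Their sum is at most a constant times the right side of (9).

*Lower bounds.* Apply Theorem 1 once with $\mu=L/2$ and once with $\mu=\min\{L/2,\sqrt{\rho\Delta}/R\}$. Apply Lemma 3 with $\mu=L/(2T^2)$. For every $\rho>0$, the three bounds give

$$\mathcal E_T(\rho)\gtrsim\min\Big\{LR^2,\ \frac{LR^2}{T^2}+R\sqrt{\rho\Delta}+\frac{L\Delta}{\rho T}+\Delta\Big\}. \tag{20}$$

If $\Delta/R^2\le\rho\le L$, each summand is at most $LR^2$. This proves the lower bound in (9).

Put $H=(LR^2\Delta^2/T)^{1/3}\le LR^2$. For every $\rho$,

$$\big(R\sqrt{\rho\Delta}\big)^2\cdot\frac{L\Delta}{\rho T}=H^3 .$$

One of the two middle summands in (20) is therefore at least $H$. This proves the lower bound in (10).

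*Upper bound in (10).* Choose

$$\rho=\max\Big\{\frac L{T^{3/2}},\ \Big(\frac{L^2\Delta}{R^2T^2}\Big)^{1/3},\ \frac\Delta{R^2}\Big\}\in\Big[\frac\Delta{R^2},L\Big].$$

Then $\sqrt{L/\rho}\,\ln(2L/\rho)\le T^{3/4}\ln(2T^{3/2})$, so (9) applies once $T$ exceeds an absolute constant. Finally,

$$\frac{L\Delta}{\rho T}\le H,\qquad R\sqrt{\rho\Delta}=\max\Big\{\Big(\frac{LR^2}{T^2}\Big)^{1/4}H^{3/4},\ H,\ \Delta\Big\}\le\frac{LR^2}{T^2}+H+\Delta .\qquad∎$$

### B.7. Proof of Corollary 11

Solvers with constant tolerance $T^{-c}$ are admissible at all $T$ calls. The lower bounds of Theorem 10 therefore apply with $\Delta=2T^{-c}$. For the upper bounds, discard the first $\lfloor T/2\rfloor$ calls and run the method on the remaining ones, with $\Delta=2(T/2)^{-c}$. Substituting these values in (9) and (10) gives the stated exponents. ∎
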